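# Encoders, critical windows, and the parallelism of Gaussian diffusion language models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian diffusion language model must place text in Euclidean space before it can add noise. For the simplest placement, Chen and Wang showed that a random codebook can be sampled in $\widetilde\Theta(\sqrt d)$ forward passes, against $\widetilde\Omega(d)$ for masked diffusion. We determine what the best placement achieves. Let $D=d\log S$ be the logarithm of the number of sequences, and let the score error $\eta$ be at most a sufficiently small inverse polynomial in $D$. We prove the following:

- Every deterministic encoder, in any dimension and with any geometry, needs $\Omega(\sqrt{D/\log(1/\eta)})$ forward passes on some distribution.
- An explicit encoder attains this bound on every distribution, up to a constant factor. Its forward passes are nonadaptive, so they fit in one parallel round. The corresponding optimum for masked diffusion is $\Theta(D/\log(1/\eta))$, so the separation is exactly quadratic when both sides choose their encoding.
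- If the encoder flips a single coin per sequence, $O(\log D)$ forward passes suffice for every distribution.

The lower bound comes from a structural fact about finite subsets of Euclidean space. Unless such a set has many widely separated scales, it contains a large subset with a narrow critical window.

## 1 Introduction

Gaussian diffusion language models come with a design choice that has no prescribed answer: the map from strings to vectors. Existing models use one-hot vectors, token embeddings, or the output of a contextual encoder [LTG+22, DSR+22, LKW+23, DRB+26]. This map determines the geometry on which the noise acts. One might therefore expect it to affect how many forward passes generation takes.

Chen and Wang [CW26] compared diffusion language models by that measure. For the uniform distribution on a random codebook in $\{\pm1\}^d$, they showed that Gaussian diffusion needs $\widetilde\Theta(\sqrt d)$ queries to an approximate score, while masked diffusion needs $\widetilde\Omega(d)$. The Gaussian lower bound is due to Xun and Price [XP26]. The cost comes from searching for a *critical window*, the short range of noise levels in which the score reveals the codebook. The width of this window is computed from a sum of independent terms, one per token. Chen and Wang leave richer encodings open, and for those there is no such sum. An encoder may mix all positions, use any number of dimensions, and put different strings at very different scales. We ask:

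> *How few forward passes does Gaussian diffusion need when the encoder is chosen as well as possible?*

**Framework: a fixed encoder and an unknown distribution.** An encoder is an injective map $\psi:[S]^d\to\mathbb R^n$, known to the sampler. The data distribution $q$ is arbitrary and is chosen after $\psi$. The sampler sees $q$ only through a score oracle for the encoded distribution, with mean squared error at most $\eta$ at every noise level. It must output a string whose law is close to $q$ in total variation. We write $D=d\log S$, and in this introduction we assume $e^{-cD}\le\eta\le D^{-C}$.

### 1.1 Result 1: No encoder beats the square root

**Theorem 1.1** (Informal, see Theorem 3.1). *For every encoder, sampling requires $\Omega(\sqrt{D/\log(1/\eta)})$ queries in the worst case, even to reach total variation error below $0.99$.*

The theorem makes no assumption on dimension, norms, aspect ratio or product structure.

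The difficulty is that a general point set need not have a critical window. Each point has its own *information profile*, which records how identifiable it is at each noise level. Different points can have unrelated profiles. We show that the information about any one point stays within $w\approx\sqrt{D\log(1/\eta)}$ of its profile. Profiles are monotone, so about $(D/w)\log D$ nats describe one to precision $w$. Keeping only the points with the most common description widens the window by that amount, which is again $O(w)$. A random codebook drawn from these points is hard to sample.

### 1.2 Result 2: An optimal encoder that needs one round

**Theorem 1.2** (Informal, see Theorem 4.1). *Apply a Reed–Solomon code and then the one-hot embedding, in dimension $\mathrm{poly}(1/\eta)$. Every distribution can then be sampled with $O(\sqrt{D/\log(1/\eta)})$ nonadaptive queries.*

The sampler follows no denoising trajectory. It draws one vector of pure noise and submits that same vector at every noise level of a grid. Each answer exposes the strings that have large posterior weight. These weights determine the probabilities of the strings up to a normalizing constant, which a score does not report. The main step is an identity that recovers the normalizing constant at the next noise level from the strings exposed at the current one.

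Theorem 6.1 gives the optimum for masked diffusion over all encodings with vocabulary size $\mathrm{poly}(1/\eta)$. It is $\Theta(D/\log(1/\eta))$, the square of the Gaussian optimum.

### 1.3 Result 3: One coin flip gives an exponential speedup

**Theorem 1.3** (Informal, see Theorem 5.1). *Suppose the encoder of Theorem 1.2 shrinks its output by a fixed factor with probability $1/2$. Every distribution can then be sampled with $O(\log D)$ adaptive queries.*

This encoding is still lossless, and the oracle is the ordinary Gaussian score of the encoded distribution. In the lower bound, the oracle gives the same answer on both sides of the window. It may do so because blind queries below the window are atypical. The shrunken copy keeps pure noise typical at every level that we query. The oracle must then disclose the side, and binary search applies.

For constant $S$ and $\eta=d^{-C}$, the results read as follows.

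| Model | Worst-case queries with the best encoder |
|---|---|
| Masked, deterministic encoder, polynomial vocabulary | $\Theta(d/\log d)$ |
| Gaussian, deterministic encoder | $\Theta(\sqrt{d/\log d})$, attained in one round |
| Gaussian, encoder with one coin flip | $O(\log d)$ |

### 1.4 Related work

**Query complexity of diffusion sampling.** The closest works are [XP26] and [CW26]. We take from them the random codebook of hidden size, the oracle that imitates a null distribution, and the coupling argument. The dense side of that argument is a form of soft covering [HV93]. Their codebooks are drawn from product distributions. What is new in Theorem 1.1 is a hard family inside every point set.

Recent adaptive samplers use $\widetilde O(\sqrt n)$ queries in ambient dimension $n$ [CCC+26, SA26]. Bounds in terms of entropy, independent of the embedding dimension, appear in [AB26]. For parallel rounds, $\widetilde O(\sqrt n)$ suffice in general [ABC+25], and some Gaussian mixtures require $\widetilde\Omega(n^{1/3})$ [KW26]. These works treat the geometry as given. By choosing it, we remove both the adaptivity and the logarithmic gap between upper and lower bounds.

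**Sketching.** Our encoder is the incoherent matrix of Kautz and Singleton and of DeVore [KS64, DeV07]. Reading heavy coordinates from such a matrix is standard [NNW14], as is finding them by list recovery [GS99, INR10]. Sampling by randomly rescaling a vector and keeping its large coordinates is the idea behind priority sampling and precision sampling [DLT07, AKO11]. In our setting the rescaling is restricted to Gaussian noise, its normalization is hidden, and the answers are arbitrary once the query becomes atypical.

### Organization

Section 2 fixes the model. Section 3 proves the lower bound. Sections 4 and 5 give the two samplers, and Section 6 treats masked diffusion. Two routine proofs appear in Appendix A.

## 2 Preliminaries

Let $\mathcal X=[S]^d$, $N=|\mathcal X|$ and $D=\log N$. The letters $c,C$ denote positive absolute constants. Throughout, $D$ exceeds an absolute constant and
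$$\log D\le\Lambda\le c_0D,$$
where $c_0$ is a sufficiently small absolute constant. We write $\gamma$ for the standard Gaussian density on $\mathbb R^n$, and $\varphi,\Phi$ for the one-dimensional density and distribution function. The output law of a sampler is $q_{\rm out}$.

### 2.1 Encoded Gaussian diffusion

For an injective $\psi:\mathcal X\to\mathbb R^n$ and $s>0$, let
$$Z_s=s\psi(X)+G,\qquad m^q_s(z)=\mathbb E[\psi(X)\mid Z_s=z],$$
where $X\sim q$ and $G\sim N(0,I_n)$ are independent. By Tweedie's formula, the denoiser $m^q_s$ is equivalent to the score. A query $(s,z)$ returns a vector $\widehat m_s(z)$.

**Definition 2.1.** The oracle is *$\eta$-accurate* for $q$ if $s^2\,\mathbb E\|\widehat m_s(Z_s)-m^q_s(Z_s)\|^2\le\eta$ for all $s>0$.

This is the scale-invariant normalization of [XP26]. The squared error $\epsilon_{\sf gauss}^2$ of [CW26] is smaller by a factor $1+s^2$, so our lower bound also holds under their definition. Our samplers use only $s=O(\sqrt D)$, so they also work under it after dividing $\eta$ by $O(D)$.

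### 2.2 Encoded masked diffusion

Here $\psi:\mathcal X\to\Gamma^n$ is injective and $\Gamma$ is a finite vocabulary. A query is a partial assignment to a set $I\subseteq[n]$. The answer estimates the conditional law of $\psi(X)_i$ for each $i\notin I$.

Following [CW26], the error at level $m$ is the KL divergence from the true conditional law to the estimate. It is averaged over $X\sim q$, a uniform $m$-set $I$, and a uniform $i\notin I$. The oracle is $\eta$-accurate if this error is at most $\eta$ at every level.

### 2.3 A coupling lemma

All our lower bounds end with the following argument from [XP26, CW26].

**Lemma 2.2.** *Let $(q,\mathcal O)$ be a random distribution and oracle, and let $\mathcal O_0$ be a fixed oracle. Suppose that $\mathcal O$ and $\mathcal O_0$ differ on any fixed query with probability at most $\beta$. Suppose also that any fixed string lies in the support of $q$ with probability at most $\beta$. Then every randomized algorithm making at most $Q$ queries has $\mathbb E\,\mathsf{TV}(q_{\rm out},q)\ge1-(Q+1)\beta$.*

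*Proof.* Fix the algorithm's coins and run it against $\mathcal O_0$. This fixes its queries and its output. With probability at least $1-(Q+1)\beta$, the run against $\mathcal O$ is identical and the output lies outside the support of $q$. ∎

## 3 $\Omega(\sqrt{D/\Lambda})$ lower bound for every encoder

**Theorem 3.1.** *For every $n$ and every injective $\psi:\mathcal X\to\mathbb R^n$, there is a random distribution $q$ with an $e^{-\Lambda}$-accurate oracle such that every algorithm making at most $c\sqrt{D/\Lambda}$ queries has $\mathbb E\,\mathsf{TV}(q_{\rm out},q)\ge0.99$.*

Set $w=A\sqrt{D\Lambda}$, where $A$ is a large absolute constant chosen before $c_0$. Note that $w\ge A\Lambda$. Section 3.1 studies the profile of one point. Section 3.2 finds a large set on which the profiles agree. Section 3.3 builds the oracle, and Section 3.4 completes the proof.

### 3.1 Information profiles

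Let $\rho_s$ be the density of $Z_s$ when $X$ is uniform on $\mathcal X$. Define the information density and the *profile* of $x$ by
$$\imath_s(x;z)=\log\frac{\gamma(z-s\psi(x))}{\rho_s(z)},\qquad I_x(s)=\mathbb E\,\imath_s(x;s\psi(x)+G).$$
For fixed $x$ and $s$, put
$$Z=s\psi(x)+G,\qquad a_y=s\|\psi(y)-\psi(x)\|,\qquad h_y=s\langle\psi(y)-\psi(x),G\rangle-a_y^2/2.$$
Then $e^{h_y}$ is the likelihood ratio of $y$ to $x$ given $Z$, and
$$\imath_s(x;Z)=D-F_s,\qquad F_s=\log\sum_y e^{h_y},\qquad h_x=0,\qquad \mathbb E e^{h_y/2}=e^{-a_y^2/8}.\tag{1}$$

**Lemma 3.2.** *For every $x$ and $s$, the following hold.*

1. *$I_x$ is nondecreasing and takes values in $[0,D]$.*
2. *$\Pr[|\imath_s(x;Z)-I_x(s)|>w]\le e^{-20\Lambda}$.*
3. *If $s^2\le t^2\le(1+1/D)s^2$, then $I_x(t)\le I_x(s)+9$.*
4. *If $b$ points have $a_y\le1$ and all others have $a_y>4\sqrt D$, then $|I_x(s)-\log(N/b)|\le1/2$.*

*Proof.* The profile is the KL divergence of $N(s\psi(x),I_n)$ from $\rho_s$. It is therefore nonnegative, and it is nondecreasing by data processing. It is at most $D$ because $F_s\ge0$. This proves (1).

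Call $y$ *near* if $a_y\le4\sqrt D$, and let $\widetilde F=\log\sum_{y\text{ near}}e^{h_y}$. The near sum is at least $1$, and $\log(1+v)\le\sqrt v$. Hence
$$0\le F_s-\widetilde F\le\sum_{y\text{ not near}}e^{h_y/2},\qquad \mathbb E[F_s-\widetilde F]\le Ne^{-2D}=e^{-D}.\tag{2}$$
The gradient of $\widetilde F$ in $G$ is an average of vectors of norm at most $4\sqrt D$. Gaussian concentration and Eq. (2) bound the probability in part (2) by $2e^{-(w-2)^2/(32D)}+e^{-D}\le e^{-20\Lambda}$.

For part (3), keep in $F_t$ only the points that are near at level $s$. Their quadratic terms grow by at most $8$. Write $tG$ in law as $sG+\sqrt{t^2-s^2}\,G'$ and apply Jensen's inequality in $G'$. This gives $\mathbb EF_t\ge\mathbb E\widetilde F-8\ge\mathbb EF_s-9$.

For part (4), Jensen's inequality gives $\mathbb E\widetilde F\le\log b$. It also gives $\widetilde F\ge\log b+b^{-1}\sum_{y\text{ near}}h_y$, whose mean is at least $\log b-1/2$. Now use Eq. (2). ∎

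The next lemma controls distances without any bound on the diameter of the encoding.

**Lemma 3.3.** *Let $x\in T\subseteq\mathcal X$. Let $y^*$ be either the point of $T$ whose encoding is nearest to $Z/s$, or a draw from the posterior given $Z$ under the uniform prior on $T$. Then $\Pr[a_{y^*}>8\sqrt D]\le e^{-7D}$ and $\mathbb Ea_{y^*}^4\le CD^2$.*

*Proof.* In both cases $\Pr[y^*=y\mid Z]\le\min(1,e^{h_y})\le e^{h_y/2}$. Thus $\Pr[y^*=y]\le e^{-a_y^2/8}$ by Eq. (1). Both claims follow by summing over the at most $N$ points with $a_y>8\sqrt D$. ∎

### 3.2 Synchronizing the profiles

We want to apply the pigeonhole principle to profiles. The encoding may have exponentially many relevant scales, so we cannot record profiles on a common grid. We instead give each point a clock that advances only at the scales present around it. Nearby points share the same clock.

**Proposition 3.4.** *At least one of the following holds.*

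- *(i) There are points $x_0,y_1,\dots,y_J$ with $J=\lceil D\rceil$ whose distances $r_j=\|\psi(y_j)-\psi(x_0)\|>0$ satisfy $r_{j+1}\ge e^{3D}r_j$.*
- *(ii) There is $T\subseteq\mathcal X$ with $|T|\ge Ne^{-w}$ such that $|I_x(s)-I_y(s)|\le2w$ whenever $x,y\in T$ and $s\|\psi(x)-\psi(y)\|\le8\sqrt D$.*

*Proof.* For $k\in\mathbb Z$, let $t_k=(1+1/D)^{k/2}$. Join $x$ and $y$ by an edge if $t_k\|\psi(x)-\psi(y)\|\le8\sqrt D$, and let $B_k(x)$ be the connected component of $x$. These components refine as $k$ grows.

Call $k$ *quiet for $x$* if $t_k\operatorname{diam}\psi(B_k(x))\le1$, and *active for $x$* otherwise. Only finitely many indices are active. If $k$ is quiet, then $B_{k+1}(x)=B_k(x)$, and Lemma 3.2(4) gives
$$\bigl|I_x(t_k)-\log(N/|B_k(x)|)\bigr|\le1/2.$$
So $I_x(t_k)$ varies by at most $1$ along any run of consecutive quiet indices.

Let $s\in[t_k,t_{k+1})$, and let $k'\le k$ be the last active index for $x$. Applying Lemma 3.2(3) at the two ends of the quiet run gives
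$$I_x(t_{k'})\le I_x(s)\le I_x(t_{k'})+19.\tag{3}$$
If there is no such $k'$, then $B_k(x)=\mathcal X$ and $I_x(s)\le10$.

**Some point $x_0$ has more than $D^4$ active indices.** At an active index $k$, some $y\in B_k(x_0)$ satisfies
$$1/2\le t_k\|\psi(y)-\psi(x_0)\|\le8N\sqrt D.$$
Choose $J$ active indices with consecutive gaps at least $20D^2$. The corresponding values of $t_k$ have ratios at least $e^{5D}$. The corresponding distances therefore have ratios at least $e^{5D}/(16N\sqrt D)\ge e^{3D}$. This gives (i).

**Every point has at most $D^4$ active indices.** Define the *signature* of $x$ as the list of values $\lfloor I_x(t_k)/w\rfloor$ over its active indices, in increasing order of $k$. The indices themselves are not recorded. This list is nondecreasing, so it is determined by the multiplicity of each value. The number of signatures is thus at most
$$(D^4+1)^{D/w+1}\le\exp(5w/A^2+5w/A)\le e^w.$$
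Let $T$ be a largest set of points with a common signature.

Take $x,y,s$ as in (ii), with $s\in[t_k,t_{k+1})$. The points $x$ and $y$ are adjacent at every index up to $k$, so they have the same active indices up to $k$. If there are none, both profiles are at most $10$ at $s$. Otherwise the last one, $k'$, occupies the same position in the two signatures. Then $|I_x(t_{k'})-I_y(t_{k'})|\le w$, and Eq. (3) gives (ii). ∎

In case (ii), let $\mu$ be uniform on $T$, and let $\rho^T_s$ be the density of $Z_s$ under $\mu$. Define
$$\ell_s(x,z)=\frac{\gamma(z-s\psi(x))}{\rho^T_s(z)},\qquad \overline I(s,z)=I_{\widehat x}(s),$$
where $\widehat x\in T$ is the point whose encoding is nearest to $z/s$, with ties broken in a fixed way. The following corollary says that the query alone nearly determines the information density.

**Corollary 3.5.** *For $X\sim\mu$ and every $s$, the event $\mathcal B=\{|\log\ell_s(X,Z_s)-\overline I(s,Z_s)|>4w\}$ has probability at most $2e^{-20\Lambda}$.*

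*Proof.* We have $\log\ell_s=\imath_s-\log(\rho_s^T/\rho_s)$. The ratio $\rho^T_s/\rho_s$ is at most $N/|T|\le e^w$. Under $\rho_s^T$, it is below $e^{-w}$ with probability at most $e^{-w}$.

By Lemma 3.2(2), $|\imath_s(X;Z_s)-I_X(s)|\le w$ except with probability $e^{-20\Lambda}$. By Lemma 3.3 and (ii), $|I_X(s)-\overline I(s,Z_s)|\le2w$ except with probability $e^{-7D}$. Add the three bounds. ∎

### 3.3 Adversarial oracle construction

We remain in case (ii). Draw $K$ uniformly from $[D/4,D/2]$ and set $M=\lceil e^K\rceil$. Draw codewords $x_1,\dots,x_M$ independently from $\mu$, and let $q$ be their empirical measure. Define
$$\mathcal R_s=\{z:|\overline I(s,z)-K|\le5w\}\ \cup\ \{z:\ell_s(x_i,z)\ge e^{K+w}\text{ for some }i\}.$$
Let $\widetilde m_s$ equal $m^q_s$ on $\mathcal R_s$ and $m^\mu_s$ elsewhere.

**Proposition 3.6.** *For every $K$ and $s$, the error of $\widetilde m_s$ in Definition 2.1, averaged over the codewords, is at most $e^{-2\Lambda}$.*

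*Proof.* Draw the codewords, then $X\sim q$, then $Z=Z_s$. Marginally $X\sim\mu$. Put
$$Y=s\|\widetilde m_s(Z)-m^q_s(Z)\|,\qquad U=s\|\psi(X)-m^\mu_s(Z)\|.$$
Lemma 3.3 and Jensen's inequality give $\mathbb EU^4\le CD^2$. Also $Y\le\mathbb E[U\mid Z,x_1,\dots,x_M]$, so $\mathbb EY^4\le CD^2$. Since $Y=0$ on $\mathcal R_s$, two regions contribute to $\mathbb EY$.

**Low-noise regime ($\overline I(s,Z)>K+5w$ and $Z\notin\mathcal R_s$).** Since $X$ is a codeword, $\log\ell_s(X,Z)<K+w$, and so $\mathcal B$ occurs. This region contributes at most $\mathbb E[U\mathbf 1_{\mathcal B}]$.

**High-noise regime ($\overline I(s,Z)<K-5w$).** Let $\xi(x,z)=s\,\ell_s(x,z)(\psi(x)-m^\mu_s(z))$. For each $z$, this has mean zero over $x\sim\mu$. By Bayes' rule, the contribution is at most
$$\int_{\overline I(s,z)<K-5w}\rho^T_s(z)\;\mathbb E\Bigl\|\frac1M\sum_{i=1}^M\xi(x_i,z)\Bigr\|\,dz.$$
Split $\xi$ according to whether $\ell_s\le e^{K-w}$, and center both parts. By independence and Cauchy–Schwarz, the first part contributes at most $(e^{-w}\mathbb EU^2)^{1/2}$. In this region $\ell_s>e^{K-w}$ implies $\mathcal B$, so the second part contributes at most $2\mathbb E[U\mathbf 1_{\mathcal B}]$.

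Corollary 3.5 now gives $\mathbb EY\le C\sqrt D\,e^{-10\Lambda}$. By Hölder's inequality and $D\le e^\Lambda$,
$$\mathbb EY^2\le(\mathbb EY)^{2/3}(\mathbb EY^4)^{1/3}\le CDe^{-20\Lambda/3}\le e^{-2\Lambda}.\qquad∎$$

### 3.4 The lower bound proof

*Proof of Theorem 3.1.* In each case of Proposition 3.4, we verify Lemma 2.2 with $\beta\le43w/D=43A\sqrt{\Lambda/D}$. This proves the theorem once $c$ and $c_0$ are small enough.

**Case (ii).** At each level $s$, the oracle uses $\widetilde m_s$ if its error is at most $e^{-\Lambda}$, and uses $m^q_s$ otherwise. It is accurate by construction. Take $\mathcal O_0=m^\mu$.

Fix a query $(s,z)$. By Proposition 3.6 and Markov's inequality, the oracle falls back to $m_s^q$ with probability at most $e^{-\Lambda}\le1/D$. Since $\mathbb E_{x\sim\mu}\ell_s(x,z)=1$, we have $\Pr[z\in\mathcal R_s]\le40w/D+2e^{-w}$. Finally, a fixed string is a codeword with probability at most $2e^{w-D/2}\le1/D$.

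**Case (i).** Let $\mathcal O_0(s,z)$ be the encoding nearest to $z/s$ among the candidates $\{x_0\}\cup\{y_i:sr_i\ge e^D\}$. Draw $j$ uniformly from $[J]$ and let $q$ be the point mass at $y_j$. The oracle returns $\psi(y_j)$ if $e^{-D}<sr_j<e^D$, and agrees with $\mathcal O_0$ otherwise. Any $s$ lies in the first range for at most one $j$, so we may take $\beta=1/J$.

It remains to check accuracy outside that range. Measure distances after scaling by $s$. One candidate lies within $e^{-D}$ of $y_j$. Every other candidate lies at some distance $a\ge e^D/2$, and it is selected only if a standard Gaussian exceeds $a/3$. The error is at most
$$e^{-2D}+J\sup_{a\ge e^D/2}a^2e^{-a^2/18}\le e^{-\Lambda}.\qquad∎$$

## 4 $O(\sqrt{D/\Lambda})$ upper bound in one round

In this section and the next, set
$$\epsilon=e^{-\Lambda}\le1/D,\qquad Q=\lceil2\sqrt{D/\Lambda}\rceil.$$
We have not optimized the powers of $\epsilon$.

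**Theorem 4.1.** *There is an explicit encoder of dimension $\mathrm{poly}(1/\epsilon)$ and a sampler with the following guarantee. For every $q$ and every $\epsilon^{400}$-accurate oracle, the sampler makes $Q$ nonadaptive queries, performs $\mathrm{poly}(1/\epsilon)$ further arithmetic operations, and satisfies $\mathsf{TV}(q_{\rm out},q)\le C\epsilon$.*

Section 4.1 describes what one query reveals. Section 4.2 expresses the missing normalizing constant through a small set of strings. Section 4.3 gives the sampler and its analysis.

### 4.1 The encoder and the queries

Fix a prime $p\in[\epsilon^{-92},2\epsilon^{-92}]$. Write each $x\in\mathcal X$ in binary and use the bits as the coefficients of a polynomial $P_x$ over $\mathbb F_p$, of degree less than $2D$. Define
$$\psi(x)=p^{-1/2}\sum_{a\in\mathbb F_p}e_{(a,P_x(a))}\in\mathbb R^{p^2}.$$
These are unit vectors, and $0\le\langle\psi(x),\psi(y)\rangle\le2D/p$ for $x\ne y$.

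**Lemma 4.2.** *Let $\pi$ be a nonnegative vector on $\mathcal X$ of total mass at most $1$, and suppose $\|\widehat m-\sum_x\pi(x)\psi(x)\|\le\epsilon^{140}$. Define*
$$\widehat\pi(x)=\langle\widehat m,\psi(x)\rangle,\qquad V=\{x:\widehat\pi(x)\ge\epsilon^{80}\}.$$
*Then $V$ contains every $x$ with $\pi(x)\ge2\epsilon^{80}$, and $|\log(\widehat\pi/\pi)|\le2\epsilon^{10}$ on $V$. The set $V$ can be listed in time $\mathrm{poly}(1/\epsilon)$.*

The proof is in Appendix A.

Set $\delta=\epsilon^6$ and $s_k=\delta+k\sqrt\Lambda$, so that $s_Q\ge2\sqrt D$. Draw a single $G\sim N(0,I_{p^2})$. The queries are $(s_k,G)$ for $0\le k<Q$. Write
$$g_x=\langle G,\psi(x)\rangle,\qquad u_x(s)=q(x)e^{sg_x-s^2/2},\qquad L(s)=\sum_xu_x(s),\qquad L_k=L(s_k).$$
Then $L(s)$ is the density of $Z_s$ relative to $N(0,I)$, evaluated at $G$. The posterior at query $k$ is $\pi_k(x)=u_x(s_k)/L_k$. Thus an accurate answer reveals $q(x)/L_k$ for every string of large posterior weight.

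### 4.2 A sparse formula for the normalizing constant

Most of $L_k$ may come from strings that are too light to be seen. We replace their total contribution by a sum over heavy strings with the same expectation.

Let $\theta=\epsilon^{30}$ and $\vartheta(g)=\theta e^{-g_+^2/2}$, where $g_+=\max(g,0)$. For $v\ge0$, define
$$W^\circ(v,g)=\sqrt{2\pi}\,\theta\,g_+\mathbf 1\{v>\vartheta(g)\},\qquad W(v,g)=(v-\theta)_++W^\circ(v,g),$$
$$f_k(v,g)=e^{s_kg-s_k^2/2}\,(v-\vartheta(g))_++W^\circ(v,g)\,\Phi(g-s_k).$$
All three functions are nonnegative and nondecreasing in $v$. They vanish when $v\le\vartheta(g)$.

**Lemma 4.3.** *For $g\sim N(0,1)$, we have $\mathbb EW(v,g)=\mathbb Ef_k(v,g)=v$.*

*Proof.* Let $b(g)=\min(v,\vartheta(g))$. Then $-b'(g)=W^\circ(v,g)\varphi(g)$ almost everywhere. Integrating gives $\mathbb EW^\circ=\min(v,\theta)$, which proves the first identity. Integration by parts gives
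$$\mathbb E[W^\circ(v,g)\Phi(g-s_k)]=\int b(g)\varphi(g-s_k)\,dg=\mathbb E[e^{s_kg-s_k^2/2}b(g)].$$
The second identity follows because $b(g)+(v-\vartheta(g))_+=v$. ∎

The variables $g_x$ are nearly independent in pairs, which is enough for concentration.

**Lemma 4.4.** *Let $Y_x$ be a mean-zero function of $g_x$ with $|Y_x|\le3\theta(1+|g_x|)$, and suppose $\sum_x\mathbb E|Y_x|\le6$. Then $\mathbb E|\sum_xY_x|\le\epsilon^{14}$.*

The proof is in Appendix A.

Write $W_x=W(q(x),g_x)$ and $W^\circ_x=W^\circ(q(x),g_x)$. The random vector $\mathbf W=(W_x)_x$ has mean $q$. It is supported on the set of *heavy* strings
$$\mathcal H=\{x:q(x)>\vartheta(g_x)/2\}.$$
Both of our samplers approximately draw from $\mathbf W$.

**Proposition 4.5.** *We have $\mathbb E\bigl|\|\mathbf W\|_1-1\bigr|\le\epsilon^{14}$. With probability at least $1-C\epsilon$, all of the following hold.*

- *(G1) $|g_x|\le2\sqrt D$ for every $x$.*
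- *(G2) $L_k\le\epsilon^{-2}$ for $0\le k\le Q+1$.*
- *(G3) $|\mathcal H|\le\epsilon^{-31}$ and $\bigl|\|\mathbf W\|_1-1\bigr|\le\delta$.*
- *(G4) $|\sum_xf_k(\lambda q(x),g_x)-\lambda L_k|\le\delta$ for all $0\le k\le Q$ and all $\lambda\in e^{\delta\mathbb Z}\cap[1/3,3]$.*

*Proof.* The first claim is Lemma 4.4 applied to $W_x-q(x)=W_x^\circ-\min(q(x),\theta)$.

Condition (G1) fails with probability at most $2e^{-D}$. Conditions (G2) and (G3) follow from Markov's inequality, using $\mathbb EL_k=1$, $Q+2\le1/\epsilon$ and $\Pr[x\in\mathcal H]\le2q(x)/\theta$.

For (G4), put $v=\lambda q(x)$. Then
$$f_k(v,g_x)-\lambda u_x(s_k)=W^\circ(v,g_x)\Phi(g_x-s_k)-e^{s_kg_x-s_k^2/2}\min(v,\vartheta(g_x)).$$
The two terms on the right are nonnegative and have the same mean, which is at most $v$. The first is at most $3\theta|g_x|$ and the second is at most $\theta$. By Lemma 4.4, each pair $(k,\lambda)$ fails with probability at most $\epsilon^{14}/\delta=\epsilon^8$. There are at most $3\epsilon^{-7}$ pairs. ∎

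We now state what can be computed from one query. For $\lambda\in[1/2,2]$, a *$\lambda$-reading at level $k$* is a set $V$ and a function $\widehat q:V\to(0,\infty)$ such that
$$V\supseteq\{x:u_x(s_k)\ge\epsilon^{77}\},\qquad \Bigl|\log\frac{\widehat q(x)}{\lambda q(x)}\Bigr|\le\delta\quad\text{on }V.$$
For the analysis, extend $\widehat q$ by $\lambda q$ outside $V$. Abbreviate $\widehat f_j(x)=f_j(\widehat q(x),g_x)$ and $\widehat W^\circ_x=W^\circ(\widehat q(x),g_x)$.

**Lemma 4.6.** *Assume (G1)–(G4), and take any $\lambda$-reading at a level $k<Q$.*

1. *For every $j\le Q$, $|\sum_{x\in\mathcal X}\widehat f_j(x)-\lambda L_j|\le C\epsilon^4$.*
2. *Both $\sum_{x\notin V}|\widehat f_{k+1}(x)-\widehat f_k(x)|$ and $\sum_{x\notin V}|\widehat f_k(x)-\widehat W_x^\circ\mathbf 1\{g_x>s_k\}|$ are at most $C\epsilon^6$.*
3. *$V$ contains every $x\in\mathcal H$ with $s_k<g_x\le s_{k+1}$. If $k=0$, it also contains every $x\in\mathcal H$ with $g_x\le s_0$ or $q(x)>\theta/2$.*

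*Proof.* There are $\lambda_-\le\lambda\le\lambda_+$ in the grid of (G4) with $\lambda_-q\le\widehat q\le\lambda_+q$ and $\lambda_+/\lambda_-\le e^{4\delta}$. By monotonicity, $\sum_x\widehat f_j(x)$ lies in $[\lambda_-L_j-\delta,\lambda_+L_j+\delta]$. Part (1) follows from (G2).

In part (2), all terms outside $\mathcal H$ vanish because $\lambda\le2$. Let $x\in\mathcal H\setminus V$, so $u_x(s_k)<\epsilon^{77}$. Since $\log u_x(s)$ is quadratic in $s$,
$$u_x(s_{k+1})^2=e^\Lambda u_x(s_k)u_x(s_{k+2})\le\epsilon^{74}.$$
Hence the first summands of $\widehat f_k(x)$ and $\widehat f_{k+1}(x)$ are at most $2\epsilon^{37}$.

The second summands vanish unless $g_x>0$. In that case put $r=g_x-s_k$. Then
$$e^{-r^2/2}=\frac{u_x(s_k)}{q(x)e^{g_x^2/2}}\le2\epsilon^{47},$$
and $\widehat W_x^\circ\le\epsilon^{29}$ by (G1). Using $(r-y)^2\ge r^2/2-y^2$, we obtain
$$\Phi(r)-\Phi(r-\sqrt\Lambda)\le\sqrt\Lambda\,e^{\Lambda/2-r^2/4}\le\epsilon^{22},\qquad |\Phi(r)-\mathbf 1\{r>0\}|\le e^{-r^2/2}.$$
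So every term in either sum is at most $C\epsilon^{37}$. Part (2) follows from (G3).

For part (3), a heavy string with $s_k<g_x\le s_{k+1}$ has $u_x(s_k)\ge\theta e^{-\Lambda/2}/2$. In the two remaining cases $q(x)\ge\theta/3$, and (G1) gives $u_x(s_0)\ge q(x)/2$. ∎

### 4.3 Sampler and analysis

**Algorithm 1.**

1. Draw $G$ and make the queries $(s_k,G)$ for $0\le k<Q$, all at once.
2. Set $\widehat L_0=1$. For $k=0,1,\dots$, while $k<Q$ and $\widehat L_k\ge\epsilon$:
   - Compute $\widehat\pi_k$ and $V_k$ from answer $k$, as in Lemma 4.2.
   - For $x\in V_k$, set $\widehat q_k(x)=\widehat L_k\,\widehat\pi_k(x)\,e^{-s_kg_x+s_k^2/2}$.
   - Set $\widehat L_{k+1}=\widehat L_k+\sum_{x\in V_k}\bigl[f_{k+1}(\widehat q_k(x),g_x)-f_k(\widehat q_k(x),g_x)\bigr]$.
3. For each string that was seen, set $\widehat W_x=W(\widehat q_k(x),g_x)$, where $k$ is the first level with $x\in V_k$. Output $x$ with probability proportional to $\widehat W_x$.

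If the time bound of Lemma 4.2 is exceeded, or if all weights vanish, output an arbitrary string.

*Proof of Theorem 4.1.* Let $\mathcal E_k$ be the event that $L_k\ge\epsilon/2$ and answer $k$ has error larger than $\epsilon^{150}$ in norm. Changing measure from $G$ to $Z_{s_k}$ gives
$$\Pr[\mathcal E_k]\le\frac2\epsilon\cdot\frac{\epsilon^{400}}{s_k^2\,\epsilon^{300}}\le\epsilon^2.\tag{4}$$
Call $G$ *good* if (G1)–(G4) hold and no $\mathcal E_k$ occurs. This has probability at least $1-C\epsilon$. Fix a good $G$.

**Tracking the normalization.** Let $\lambda_k=\widehat L_k/L_k$. We claim that $|\log\lambda_k|\le C(k+1)\epsilon^3$ whenever iteration $k$ is executed. For $k=0$, this follows from (G1).

Suppose it holds at $k$. Then $\lambda_k\in[1/2,2]$, so $L_k\ge\epsilon/2$ and answer $k$ is accurate. Since $\widehat q_k=\lambda_kq\,\widehat\pi_k/\pi_k$, Lemma 4.2 and (G2) show that $(V_k,\widehat q_k)$ is a $\lambda_k$-reading. Parts (1) and (2) of Lemma 4.6 give
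$$|\widehat L_{k+1}-\lambda_kL_{k+1}|\le C\epsilon^4.\tag{5}$$
If the next iteration is executed, then $\widehat L_{k+1}\ge\epsilon$, so $|\log(\lambda_{k+1}/\lambda_k)|\le C\epsilon^3$. This proves the claim. In particular, every estimate used in step 3 is within a factor $e^{\pm\epsilon}$ of $q(x)$.

**The unseen strings.** Suppose the loop ends at index $k^*$. By Lemma 4.6(3), every unseen heavy string has $g_x>s_{k^*}$ and $q(x)\le\theta/2$. If $k^*=Q$, there are none by (G1).

Otherwise $\widehat L_{k^*}<\epsilon$, so Eq. (5) gives $L_{k^*}\le2\epsilon$. Each unseen heavy string has $W_x=W_x^\circ\le2f_{k^*}(q(x),g_x)$. By (G4), their total weight is at most $5\epsilon$.

**The output law.** Let $\widehat{\mathbf W}$ be the vector of estimated weights, with zeros at unseen strings. Monotonicity gives
$$\|\widehat{\mathbf W}-\mathbf W\|_1\le5\epsilon+\sum_x\bigl[W(e^\epsilon q(x),g_x)-W(e^{-\epsilon}q(x),g_x)\bigr].$$
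The last sum is nonnegative and has unconditional mean at most $3\epsilon$, by Lemma 4.3. The conditional output law is within $2\|\widehat{\mathbf W}-\mathbf W\|_1+\delta$ of $\mathbf W$ in $\ell_1$.

When $G$ is not good, that distance is at most $2+\bigl|\|\mathbf W\|_1-1\bigr|$. Averaging over $G$ and using $\mathbb E\mathbf W=q$ gives $\|q_{\rm out}-q\|_1\le C\epsilon$. The running time follows from Lemma 4.2. ∎

## 5 One coin flip permits binary search

Let $\psi$ be the encoder of Section 4 and let $\alpha=\epsilon^{150}$. Encode $x$ as $\psi(x)$ or $\alpha\psi(x)$, each with probability $1/2$. Either vector determines $x$. Define $Z_s$, the denoiser and accuracy as in Section 2.1, with this random vector in place of $\psi(X)$.

**Theorem 5.1.** *For this encoder there is a sampler with the following guarantee. For every $q$ and every $\epsilon^{400}$-accurate oracle, it makes at most $\lceil\log_2(Q+1)\rceil=O(\log(D/\Lambda))$ queries, performs $\mathrm{poly}(1/\epsilon)$ further arithmetic operations, and satisfies $\mathsf{TV}(q_{\rm out},q)\le C\epsilon$.*

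We keep the notation of Section 4. Section 5.1 shows that a single query now reveals $L_k$. Section 5.2 uses this to search for a random quantile of $\mathbf W$.

### 5.1 Reading the normalizing constant

The density of $Z_s$ relative to $N(0,I)$ is now $(L(s)+L(\alpha s))/2$. Under (G1), we have $|L(\alpha s_k)-1|\le C\alpha D$ for $k<Q$, so this density is at least $1/3$ at every grid level. As in Eq. (4), outside an event of probability $C\epsilon$, all $Q$ potential answers have error at most $\epsilon^{150}$.

In this section, call $G$ *good* if these error bounds hold, (G1)–(G4) hold, and
$$\sum_x\bigl[W(e^\delta q(x),g_x)-W(e^{-\delta}q(x),g_x)\bigr]\le\epsilon^4.\tag{6}$$
The left side has mean at most $3\delta$. Hence $G$ is good with probability at least $1-C\epsilon$. Define the tail weights
$$\tau_k=\sum_{x:\,g_x>s_k}W^\circ_x\qquad(0\le k\le Q).$$

**Lemma 5.2.** *For good $G$, answer $k$ alone yields a $1$-reading at level $k$ and an estimate $\widehat\tau_k$ with $|\widehat\tau_k-\tau_k|\le C\epsilon^4$.*

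*Proof.* The exact denoiser at $(s_k,G)$ is
$$\frac{\sum_x\bigl(u_x(s_k)+\alpha u_x(\alpha s_k)\bigr)\psi(x)}{L_k+L(\alpha s_k)}.$$
So the answer $\widehat m$ is within $C\epsilon^{149}$ of $\sum_x\pi(x)\psi(x)$, where $\pi(x)=u_x(s_k)/(1+L_k)$.

The coordinates of every $\psi(x)$ sum to $\sqrt p$. Hence $b=p^{-1/2}\langle\widehat m,\mathbf 1\rangle$ is within $C\sqrt p\,\epsilon^{149}\le C\epsilon^{103}$ of $L_k/(1+L_k)$. By (G2), the estimate $\widehat L=b/(1-b)$ is within $C\epsilon^{99}$ of $L_k$.

Take $\widehat\pi$ and $V$ from Lemma 4.2 and set $\widehat q(x)=(1+\widehat L)\widehat\pi(x)e^{-s_kg_x+s_k^2/2}$ on $V$. This is a $1$-reading. Define
$$\widehat\tau_k=\widehat L-\sum_{x\in V}\bigl[\widehat f_k(x)-\widehat W_x^\circ\mathbf 1\{g_x>s_k\}\bigr].$$
By parts (1) and (2) of Lemma 4.6, this is within $C\epsilon^4$ of $\sum_{x\in\mathcal X}\widehat W_x^\circ\mathbf 1\{g_x>s_k\}$. By Eq. (6) and monotonicity, that sum is within $\epsilon^4$ of $\tau_k$. ∎

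### 5.2 Sampler and analysis

Split $\mathbf W$ into the nonnegative vectors
$$\omega_{-1}(x)=(q(x)-\theta)_++W_x^\circ\mathbf 1\{g_x\le s_0\},\qquad \omega_k(x)=W^\circ_x\mathbf 1\{s_k<g_x\le s_{k+1}\}\quad(0\le k<Q).$$
Under (G1) these sum to $\mathbf W$, and $\tau_Q=0$. With $\tau_{-1}=\|\mathbf W\|_1$, we have $\|\omega_k\|_1=\tau_k-\tau_{k+1}$.

Let $\widehat\omega_k$ be given by the same formula as $\omega_k$, using the reading at level $\max(k,0)$ and restricted to its set $V$.

**Algorithm 2.**

1. Draw $G$ and an independent $\zeta\sim\mathrm{Unif}(0,1)$. Set $\widehat\tau_{-1}=1$ and $\widehat\tau_Q=0$.
2. By bisection, find $k\in\{-1,\dots,Q-1\}$ with $\widehat\tau_{k+1}\le\zeta<\widehat\tau_k$. Each comparison uses one query.
3. Output $x$ with probability proportional to $\widehat\omega_k(x)$.

The bisection has already queried level $\max(k,0)$, so step 3 needs no new query. If any step is undefined or exceeds its time bound, output an arbitrary string.

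*Proof of Theorem 5.1.* Fix a good $G$. By Lemma 5.2 and (G3), $|\widehat\tau_k-\tau_k|\le C\epsilon^4$ for all $-1\le k\le Q$. Unless $\zeta$ is within $C\epsilon^4$ of some $\tau_j$, the search returns the index with $\tau_{k+1}<\zeta<\tau_k$. If $P_k$ is the probability of returning $k$, then
$$\sum_k\bigl|P_k-\|\omega_k\|_1\bigr|\le CQ\epsilon^4.$$

By Lemma 4.6(3), the support of $\omega_k$ lies in the set $V$ used to compute $\widehat\omega_k$. Eq. (6) therefore gives $\|\widehat\omega_k-\omega_k\|_1\le\epsilon^4$. The $\ell_1$ distance from the conditional output law to $\mathbf W$ is at most
$$\sum_k\Bigl(\bigl|P_k-\|\omega_k\|_1\bigr|+2\|\widehat\omega_k-\omega_k\|_1\Bigr)\le C\epsilon^3.$$
Average over $G$ as in the proof of Theorem 4.1. ∎

## 6 $\Theta(D/\Lambda)$ bound for encoded masked diffusion

The masked lower bound of [CW26] extends to all encoders with one change. The number of revealed tokens is replaced by the information they carry.

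**Theorem 6.1.** *Let $|\Gamma|\le e^\Lambda$ and let $\psi:\mathcal X\to\Gamma^n$ be injective. There is a random $q$ with an $e^{-\Lambda}$-accurate masked oracle such that every algorithm making at most $cD/\Lambda$ queries has $\mathbb E\,\mathsf{TV}(q_{\rm out},q)\ge0.99$. Conversely, for some such encoder, $O(D/\Lambda)$ queries to an $\eta$-accurate oracle sample every $q$ with KL error $O(D\eta/\Lambda)$.*

*Proof.* Let $\mu$ be uniform on $\mathcal X$. Draw $K$, $M$ and $q$ as in Section 3.3, using this $\mu$. A query specifies a *cell* $B\subseteq\mathcal X$, the set of strings whose encodings agree with it. Let $\mathcal O_0$ return the conditional marginals under $\mu$, with a fixed answer on empty cells.

Call $B$ *large* if $\mu(B)\ge e^{3\Lambda-K}$. Consider the candidate oracle that agrees with $\mathcal O_0$ on large cells and on cells with no codeword, and is exact elsewhere.

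Fix $I$ and $i\notin I$. Suppose a large cell contains $r\ge1$ codewords. They are independent draws from $\mu(\cdot\mid B)$. Bounding KL by $\chi^2$ shows that the expected error on this cell is at most $|\Gamma|/r$. The cell has weight $r/M$ under $q$, and there are at most $e^{K-3\Lambda}$ large cells for this $I$. So the expected error at each level is at most $|\Gamma|e^{-3\Lambda}\le e^{-2\Lambda}$.

Our oracle uses the candidate at levels where its error is at most $e^{-\Lambda}$, and is exact at the other levels. On a fixed query, it can differ from $\mathcal O_0$ only in three cases:

- The candidate is rejected at that level. This has probability at most $e^{-\Lambda}$.
- $|K+\log\mu(B)|\le3\Lambda$. This has probability at most $24\Lambda/D$.
- $\mu(B)<e^{-K-3\Lambda}$ and $B$ contains a codeword. This has probability at most $2e^{-3\Lambda}$.

A fixed string is a codeword with probability at most $2e^{-D/2}$. Lemma 2.2 now gives the lower bound.

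For the converse, write $x$ in base $\lfloor e^\Lambda\rfloor$, using $n=O(D/\Lambda)$ tokens. Reveal them one at a time in a uniformly random order. By the chain rule, the KL error is at most $n\eta$. ∎

Vocabularies of size $e^{O(\Lambda)}$ are covered by increasing $\Lambda$ by a constant factor.

## 7 Outlook

For deterministic encoders fixed in advance, we have determined the optimal query complexity of Gaussian and masked diffusion up to constant factors. The quadratic separation of Chen and Wang persists. The best Gaussian encoder removes all adaptivity, and a single random bit in the encoder reduces the number of queries exponentially.

These results count oracle calls only. The denoiser of a Reed–Solomon encoding may be much harder to learn or represent than that of a tokenwise encoding. The polynomials in our dimension and accuracy requirements are also large. Encoders trained on $q$ lie outside the model, since an unrestricted one could store $q$ itself.

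We do not know the smallest dimension in which one round suffices, or whether $\log D$ is optimal for encoders with one coin flip. The optimal encoder for uniform diffusion also remains to be determined.

## A Deferred proofs

### A.1 Proof of Lemma 4.2

The inner product bound gives $|\widehat\pi(x)-\pi(x)|\le\epsilon^{140}+2D/p\le\epsilon^{90}$ for every $x$. The two claims about $V$ follow.

To list $V$, note that $\sqrt p\,\widehat m_{(a,b)}$ is within $2\epsilon^{94}$ of $\pi(\{x:P_x(a)=b\})$. Mark the pair $(a,b)$ if $\sqrt p\,\widehat m_{(a,b)}\ge\epsilon^{80}/2$. At most $3p\epsilon^{-80}$ pairs are marked. For every $x\in V$, all $p$ points on the graph of $P_x$ are marked.

Given $m$ distinct points of $\mathbb F_p^2$, the Guruswami–Sudan algorithm [GS99] lists all polynomials of degree at most $r$ that pass through more than $\sqrt{rm}$ of them. It runs in time polynomial in $m$ and $p$. Since $2D\cdot3p\epsilon^{-80}<p^2$, its list contains $P_x$ for every $x\in V$. Evaluating $\widehat\pi$ on the list identifies $V$. ∎

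### A.2 Proof of Lemma 4.4

Let $Y'_x=Y_x\mathbf 1\{|g_x|\le3\sqrt D\}$. Then
$$\sum_x\mathbb E|Y_x-Y_x'|\le CN\theta e^{-9D/2}\le\theta,$$
and so $|\mathbb E\sum_xY'_x|\le\theta$. Also $\sum_x\mathbb E(Y'_x)^2\le C\theta\sqrt D$.

For $x\ne y$, the pair $(g_x,g_y)$ is Gaussian with unit variances and correlation $r\in[0,2D/p]$. Its density divided by the product density is
$$(1-r^2)^{-1/2}\exp\Bigl(\frac{2rgg'-r^2(g^2+g'^2)}{2(1-r^2)}\Bigr).$$
On $[-3\sqrt D,3\sqrt D]^2$ this equals $1+O(D^2/p)$. Hence
$$|\mathrm{Cov}(Y'_x,Y'_y)|\le C(D^2/p)\,\mathbb E|Y_x|\,\mathbb E|Y_y|.$$
Summing over pairs and using $D\le1/\epsilon$ gives
$$\mathbb E\Bigl|\sum_xY_x\Bigr|\le2\theta+C\bigl(\theta\sqrt D+D^2/p\bigr)^{1/2}\le\epsilon^{14}.\qquad∎$$
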